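\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}

\title{\Large\textbf{An Approximation Scheme for Re-Balancing Self-Interested
Drivers in Networks of Bounded Doubling Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the pay-to-control problem, in which a ride-sourcing company
pays drivers to change their waiting locations and minimizes the payments plus a
multiple of the expected wait time. The approximation factor stated for this
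problem, $3+o(1)$, comes from mobile facility location. We obtain the factor
$1+\eps$ in deterministic polynomial time under two assumptions: 1) the travel
times form a metric of fixed doubling dimension, and 2) each driver's expected
profit is Lipschitz, with a constant that is at most a fixed fraction, less than
one, of the unit cost of driving. The profit functions may differ from driver to
driver. In particular, mobile facility location has a polynomial-time
approximation scheme in doubling metrics. We show that the second assumption is
sharp: if the Lipschitz constant may equal the unit cost of driving, the problem is
APX-hard in doubling metrics. When the constant is any fixed multiple of that cost,
our algorithm loses only an additional $\eps$ fraction of the driving cost of the
optimal solution.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The time that a ride-sourcing customer waits depends on where the idle drivers are.
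The drivers choose these locations for their own profit, so a company that wants a
better configuration has to pay for it. Sadeghi and Smith~\cite{SS} modeled this as
the \emph{pay-to-control} problem. They related it to mobile facility location
(MFL), and stated an approximation factor of $3+o(1)$ on the basis of the algorithm
in~\cite{AFS}.

That factor makes no use of the geometry of a city. Straight-line distances and
street-grid distances in the plane both have bounded doubling dimension. In such
metrics the $k$-median problem, in which relocation is free, can be solved to any
fixed accuracy. In this paper we ask whether this remains true when every
relocation has a price, and the price depends on the driver.

\emph{Related Work:} MFL was introduced in~\cite{Dem}. It has an $8$-approximation
by LP rounding~\cite{FS}, and a $(3+\eps)$-approximation by multi-swap local
search~\cite{AFS}. We know of no better published factor, even in the Euclidean
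plane. With arbitrary movement costs the problem is a case of matroid median, which
has an $8$-approximation~\cite{Swa}. MFL contains $k$-median~\cite{FS}, so it is
APX-hard in general metrics~\cite{JMS}; the threshold for $k$-median itself is
determined to be $1+2/e$ in the recent preprint~\cite{OAI}. The journal
version~\cite{SS2} of~\cite{SS} also treats the maximum wait time.

For $k$-median, local search is a polynomial-time approximation scheme (PTAS) in
doubling metrics~\cite{FRS}, and in fixed-dimensional Euclidean and minor-free
metrics~\cite{CKM}. These are the closest predecessors of our analysis. They divide
a local and a global optimum into small parts, and combine the parts into swaps that
close as many facilities as they open. This balancing can ignore where the parts
are. In our problem it cannot, since a driver has to make up the difference. The
payments tie together parts that are far apart, at many scales at once.

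\emph{Contributions:} This paper makes three contributions. First, we give a PTAS
for pay-to-control in metrics of fixed doubling dimension when the profit functions
are $(1-\tau)\sigma$-Lipschitz, where $\sigma$ is the unit cost of driving and
$\tau>0$ is fixed. This includes MFL in these metrics. Second, for profit functions
that differ from an arbitrary common function by $O(\sigma)$-Lipschitz terms, we
obtain the same guarantee up to an $\eps$ fraction of the optimal solution's driving
cost. Third, we prove that the case $\tau=0$ is APX-hard in doubling metrics, so this
additive term cannot be removed. We do not improve the factor for general metrics or
for arbitrary profit functions.

The algorithm is the local search of~\cite{AFS}, and the contribution is its
analysis. The main new tool is a lemma that divides a flow on a tree-like network
into groups of bounded size while keeping most of a given family of terminal sets
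together.

The rest of the paper proceeds as follows. Section~\ref{sec:form} defines the
problem. Section~\ref{sec:pay} contains the main theorem, the hardness proof and the
algorithm. Section~\ref{sec:flow} proves the lemma on flows, and
Section~\ref{sec:swaps} uses it to complete the analysis.

\section{Problem Formulation}
\label{sec:form}

We use the model of~\cite{SS}. Let $(V,c)$ be a metric of travel times on $n$
vertices, and let $p_a(u)$ be the probability that the next request arrives at $u$.
Driver $i\in[m]$ is currently at $q_i\in V$. A \emph{configuration} is a tuple
$Q'=(q'_1,\dots,q'_m)\in V^m$, in which drivers may share a vertex. Its expected
wait time is
\[
D(Q')=\sum_{u\in V}p_a(u)\,c(u,Q'),\quad c(u,Q')=\min_i c(u,q'_i).
\]

\emph{Drivers' objective:} Driving costs $\sigma>0$ per unit time. Let $P_i(v)$ be
the profit that driver $i$ expects from waiting at $v$. In the notation
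of~\cite{SS}, this is $\mathcal V_i(v,B_i-c(q_i,v))$. The driver maximizes
$P_i(v)-\sigma c(q_i,v)$, so the least payment that brings it to $v$ is
\begin{equation}
\label{eq:pay}
\begin{split}
\pi_i(v)={}&\max_{u\in V}\{P_i(u)-\sigma c(q_i,u)\}\\
&-P_i(v)+\sigma c(q_i,v)\ \ge\ 0.
\end{split}
\end{equation}

\emph{Service provider's objective:} A parameter $\beta\ge0$ weighs the wait time
against the payments. All data are rational and given explicitly.

\begin{problem}[Pay-to-control]
\label{prob}
Find a configuration $Q'$ that minimizes
$h(Q')=\sum_i\pi_i(q'_i)+\beta D(Q')$.
\end{problem}

The case $P_i\equiv0$ is MFL.

The metric has \emph{doubling dimension} at most $\delta$ if every ball can be
covered by $2^\delta$ balls of half its radius. A function $F$ on $V$ is
\emph{$\lambda$-Lipschitz} if $|F(u)-F(v)|\le\lambda c(u,v)$ for all $u,v$. We call
the drivers \emph{$\mu$-regular} if there is a function $P_0$ such that every
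$P_i-P_0$ is $\mu\sigma$-Lipschitz. The function $P_0$ is arbitrary and need not be
known. For example, drivers who share one profit function are $0$-regular.

\section{Pay to Control}
\label{sec:pay}

In this section we state the main result. We then show that its restrictions are
needed, and give the algorithm.

\begin{theorem}
\label{thm:main}
Fix $\delta,\mu\ge0$ and $\eps,\tau\in(0,1]$. Consider instances of
Problem~\ref{prob} with doubling dimension at most $\delta$ and $\mu$-regular drivers.
\begin{enumerate}
\item[(i)] A deterministic polynomial-time algorithm finds $Q'$ such that, for every
configuration $Q^*$,
\[
h(Q')\le(1+\eps)h(Q^*)+\eps\sigma\sum_i c(q_i,q^*_i).
\]
\item[(ii)] If each driver also has a vertex $z_i$ with
$\pi_i(v)\ge\tau\sigma c(z_i,v)$ for all $v$, then there is a deterministic
polynomial-time $(1+\eps)$-approximation algorithm.
\end{enumerate}
In particular, (ii) applies whenever every $P_i$ is $(1-\tau)\sigma$-Lipschitz.
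\end{theorem}

\subsection{Proof of Hardness}

Some restriction on the metric is needed, because MFL contains $k$-median. The
next result shows that we cannot take $\tau=0$ in (ii), or delete the last term
in (i).

\begin{proposition}
\label{prop:hard}
There are constants $\delta_0$ and $\eps_0>0$ for which it is NP-hard to approximate
Problem~\ref{prob} within $1+\eps_0$, even if the doubling dimension is at most
$\delta_0$ and every $P_i$ is $\sigma$-Lipschitz.
\end{proposition}

\begin{proof}
Consider formulas with $M$ clauses of three literals, in which each variable occurs
in exactly five clauses. Feige~\cite{Fei} showed that, for some $\zeta>0$, it is
NP-hard to distinguish satisfiable formulas from those in which every assignment
violates at least $\zeta M$ clauses. We construct an instance as follows.
\begin{enumerate}
\item The gadget of a clause is a single request vertex.
\item The gadget of a variable has a vertex $x_i$ for each of its occurrences $i$.
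For each pair of occurrences of opposite sign, it has a request vertex at distance
$1$ from their two vertices. All other distances in the gadget are $2$.
\item The gadgets are numbered consecutively. Vertices of different gadgets $g,g'$
are at distance $2|g-g'|$. A depot $q$ is at distance $R$ from all other vertices,
where $R$ is the diameter of the union of the gadgets.
\item Each occurrence $i$ has a driver that starts at $q$. Its two \emph{sites} are
$x_i$ and the vertex $y_i$ of its clause, and
$P_i(v)=\sigma R-\sigma c(v,\{x_i,y_i\})$.
\item The $T$ request vertices are equally likely, and $\beta=\sigma$.
\end{enumerate}
The gadgets have at most $11$ vertices each and are evenly spaced along a line, so
the doubling dimension is bounded. Each $P_i$ is $\sigma$-Lipschitz. The number $A$
of request vertices in variable gadgets is at most $6\cdot 3M/5\le4M$.

By~\eqref{eq:pay}, $\pi_i(q)=0$, and $\pi_i(v)=\sigma c(v,\{x_i,y_i\})$ for $v\ne q$.
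Moving a driver from $v\ne q$ to its nearer site, at distance $t$, saves $\sigma t$
and increases $\beta D$ by at most $\sigma t$. Moving it from $q$ to a site increases
neither term of $h$. Hence some optimal configuration has every driver at one of its
sites, and then $h=\sigma D$.

If the formula is satisfiable, send the drivers of true occurrences to $y_i$ and the
others to $x_i$. This gives $TD=A$. Conversely, place the drivers at their sites in
any way. Let $a$ count the opposite pairs in which both drivers are at their clauses,
and let $b$ count the clauses with no driver. Then $TD\ge A+a+2b$. All but at most
$a$ variables can be set to satisfy every occurrence whose driver is at its clause.
This assignment violates at most $5a+b$ clauses. If every assignment violates at
least $\zeta M$ clauses, then $TD\ge A+\zeta M/5$. Thus any $\eps_0<\zeta/20$ will do.
\end{proof}

\begin{remark}
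The reduction in~\cite{SS} uses the scaled payments as the movement costs of an MFL
instance. These need not form a metric together with $c$: in the instance above, a
driver reaches two distant sites at no payment. The factor $3+o(1)$ therefore
follows from~\cite{AFS} only when they do. Theorem~\ref{thm:main} does not use this
reduction.
\end{remark}

\subsection{Approximation Algorithm}

We work with the more general objective
\[
\Phi(Q')=\sum_i\psi_i(q'_i)+\beta D(Q'),
\]
where, for some $\lambda>0$, $\kappa\ge1$, function $f:V\to\mathbb R$ and vertices
$z_i$,
\begin{enumerate}
\item[(C1)] every $\psi_i-f$ is $\lambda$-Lipschitz, and
\item[(C2)] $\psi_i(v)\ge(\lambda/\kappa)\,c(z_i,v)$ for all $i$ and $v$.
\end{enumerate}
For a multiset $S$ of $m$ vertices, let $\Phi(S)$ be the least value of $\Phi$ over
all assignments of the drivers to $S$. It is found by a minimum-cost perfect
matching.

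The algorithm has parameters $\rho$ and $\xi$, and proceeds as follows.
\begin{enumerate}
\item Start with any multiset $S$ of $m$ vertices.
\item While some $S'$, obtained by replacing at most $\rho$ elements of $S$,
satisfies $\Phi(S')<(1-\xi/m)\Phi(S)$, set $S=S'$.
\item Return $S$ with an optimal assignment of the drivers.
\end{enumerate}
A step changes few locations, but it may reassign all of the drivers.

For the analysis, we identify a vertex with its unit vector in $\mathbb R^V$ and a
multiset with the sum of its elements. If the entries of $\nu\in\mathbb R^V$ sum to
zero, let $\|\nu\|$ be the minimum cost of transporting its negative part to its
positive part. This is a norm. For multisets $T,T'$ of equal size, $\|T-T'\|$ is the
cost of a cheapest perfect matching between them.

Given configurations $S=(s_i)$ and $O=(o_i)$, we regard their entries as $2m$
distinct \emph{tokens}. The $s_i$ are \emph{sources} and the $o_i$ are \emph{sinks}.
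A \emph{swap} $(X,Y)$ consists of a nonempty set $X$ of sources and an equally large
set $Y$ of sinks. The following lemma is proved in Section~\ref{sec:swaps}.

\begin{lemma}[Test swaps]
\label{lem:swaps}
For all $\delta$ and $\eps\in(0,1]$ there is $\rho=\rho(\delta,\eps)$ with the
following property. Let $S,O$ be configurations in a metric of doubling dimension at
most $\delta$. Then the tokens can be partitioned into swaps $(X_g,Y_g)$ with
$|X_g|\le\rho$, and $[m]$ into possibly empty sets $I_g$, so that
\begin{equation}
\label{eq:move}
\sum_g\Big\|Y_g-X_g-\sum_{i\in I_g}(o_i-s_i)\Big\|\le\eps\sum_i c(s_i,o_i)
\end{equation}
and, with $S_g=S-X_g+Y_g$,
\begin{equation}
\label{eq:wait}
\sum_g\big(D(S_g)-D(S)\big)\le(1+\eps)D(O)-(1-\eps)D(S).
\end{equation}
\end{lemma}

\begin{theorem}
\label{thm:ls}
Fix $\delta$, $\kappa$ and $\eps\in(0,1]$, and let $\xi=\eps/5$ and
$\rho=\rho(\delta,\xi/\kappa)$. If the doubling dimension is at most $\delta$ and
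(C1) and (C2) hold, then the algorithm runs in polynomial time and is a
$(1+\eps)$-approximation for $\Phi$.
\end{theorem}

\begin{proof}
An iteration solves $(mn)^{O(\rho)}$ matching problems. The values of $\Phi$ are
nonnegative rationals of polynomial bit length, so the number of iterations is
polynomial.

Let $S=(s_i)$ be the output and let $O=(o_i)$ be any configuration. Apply
Lemma~\ref{lem:swaps} with accuracy $\xi/\kappa$, and let $e_g$ be the $g$th norm
in~\eqref{eq:move}. Put $\phi_i=\psi_i-f$. To assign the drivers to $S_g$, first move
each $i\in I_g$ from $s_i$ to $o_i$. Then move all drivers along a cheapest matching
from the resulting multiset to $S_g$, which has cost $e_g$. By (C1),
\begin{align*}
\Phi(S_g)-\Phi(S)\le{}&\sum_{i\in I_g}\big(\phi_i(o_i)-\phi_i(s_i)\big)+\lambda e_g\\
&+\sum_{o\in Y_g}f(o)-\sum_{s\in X_g}f(s)\\
&+\beta\big(D(S_g)-D(S)\big).
\end{align*}
There are at most $m$ swaps, so the left sides sum to at least $-\xi\Phi(S)$. By (C2),
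$\lambda c(s_i,o_i)\le\kappa(\psi_i(s_i)+\psi_i(o_i))$. Summing over $g$ and
using~\eqref{eq:move} and~\eqref{eq:wait}, we obtain
\[
-\xi\Phi(S)\le\Phi(O)-\Phi(S)+\xi\big(\Phi(O)+\Phi(S)\big).
\]
Therefore $\Phi(S)\le\frac{1+\xi}{1-2\xi}\Phi(O)\le(1+\eps)\Phi(O)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $f=-P_0$. By~\eqref{eq:pay}, $\pi_i-f$ is $(1+\mu)\sigma$-Lipschitz.

For (i), apply Theorem~\ref{thm:ls} to
$\psi_i=\pi_i+\frac{\eps\sigma}{2}c(q_i,\cdot)$, with $\lambda=(2+\mu)\sigma$ and
$\kappa=2(2+\mu)/\eps$. Then $h(Q')\le\Phi(Q')\le(1+\eps)\Phi(Q^*)$, which gives the
bound since $(1+\eps)/2\le1$.

For (ii), take $\psi_i=\pi_i$, $\lambda=(1+\mu)\sigma$ and $\kappa=(1+\mu)/\tau$.
Finally, if every $P_i$ is $(1-\tau)\sigma$-Lipschitz, then the drivers are
$1$-regular, and the choice $u=q_i$ in~\eqref{eq:pay} gives
$\pi_i(v)\ge\tau\sigma c(q_i,v)$.
\end{proof}

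\begin{corollary}
MFL has a PTAS in metrics of fixed doubling dimension. This remains true if the
destinations are restricted to a given set $F$, and facility $i$ pays $w_i>0$ per
unit distance, where $\max_i w_i/\min_i w_i$ is bounded by a constant.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:ls} to $\psi_i=w_i\,c(q_i,\cdot)+f$, where $f$ is zero on $F$
and sufficiently large elsewhere.
\end{proof}

\section{Grouping the Trails of a Flow}
\label{sec:flow}

In this section we prove the combinatorial lemma behind the test swaps. It does not
involve the metric.

Consider a directed multigraph with source and sink tokens placed at its nodes. A
\emph{routing} is a set of arc-disjoint directed trails that match the sources
bijectively to the sinks. A trail may have no arcs. We call the multigraph a
\emph{block network of degree $d$} if it has a routing and its nodes are partitioned
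into \emph{blocks} such that
\begin{itemize}
\item the blocks are the vertices of a tree $\T$ of maximum degree at most $d$;
\item every arc lies within a block or joins two adjacent blocks; and
\item all arcs between two given blocks have the same tail and the same head.
\end{itemize}
Thus every edge of $\T$ is one-way, and every trail follows a simple path in $\T$.
Two trails that cross the same edge of $\T$ can exchange their continuations there.

Each block may carry one \emph{bundle}, which is a set of at most $d$ of its tokens,
with a nonnegative weight. When the trails of a routing are partitioned into groups,
a bundle is \emph{split} if its tokens belong to more than one group.

\begin{lemma}
\label{lem:flow}
For all $d\ge2$ and $\eta\in(0,1)$ there is $\rho$ such that every block network of
degree $d$ has a routing, and a partition of its trails into groups of size at most
$\rho$, in which the split bundles have at most an $\eta$ fraction of the total
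weight.
\end{lemma}

\begin{proof}
Suppose first that there are $N$ bundles, all of weight one. Call a token
\emph{marked} if it belongs to a bundle. We will give up at most $4\eta N$ bundles
and keep the others unsplit. Rescaling $\eta$ then settles this case.

\emph{Step 1: choosing two scales.} Let $J=\lceil d/\eta\rceil$. Fix integers
$K_1,\dots,K_{J+1}$ and $M$, depending only on $d$ and $\eta$, with
\[
K_1\ge4/\eta,\quad K_{j+1}\ge32d^2K_j/\eta,\quad M\ge dK_J/\eta .
\]
Root $\T$. For each $j$, repeatedly select a lowest block whose remaining subtree
has at least $K_j$ bundles, and remove that subtree. This selects at most $N/K_j$
blocks. Let $Z_j$ be the closure, under lowest common ancestors, of the blocks
selected for $j,\dots,J+1$. The closure at most doubles their number, so
$|Z_j|\le4N/K_j$. Call the components of $\T-Z_j$ the \emph{$j$-pieces}. A $j$-piece
has fewer than $K_j$ bundles. At most two edges of $\T$ leave it, because $Z_j$ is
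closed under lowest common ancestors. For $j\le J$, it lies in a $(j+1)$-piece.

The \emph{$j$-count} of a routing is the number of marked tokens whose trails stay
within one $j$-piece. Let $a_j$ be its maximum over all routings. Since
$0\le a_1\le\dots\le a_{J+1}\le dN$, some $j\le J$ has $a_{j+1}-a_j\le\eta N$. Call
the $j$-pieces \emph{small} and the $(j+1)$-pieces \emph{large}, and put $K=K_j$ and
$z=|Z_{j+1}|$. Among the routings with $j$-count $a_j$, take one with the largest
$(j+1)$-count.

A \emph{gate} is an edge of $\T$ incident with $Z_{j+1}$, so there are at most $dz$
gates. A trail and its two tokens are \emph{external} if the trail crosses a gate.
The gate of an external source is the first gate on its trail, and the gate of an
external sink is the last one.

Give up the bundles of the blocks in $Z_j$. Also give up every bundle with a token
whose trail stays within a large piece but not within a small one. Each of these two
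sets has at most $\eta N$ bundles. In every other bundle, each token is external or
has its trail inside its small piece. From now on we change only external trails.

\emph{Step 2: one gate for each small piece.} Consider a large piece with two gates
$\alpha$ and $\alpha'$. Its \emph{spine} is the path of blocks between them, ordered
from $\alpha$ to $\alpha'$. The \emph{position} of a token in the piece is the
nearest block of the spine.

Let $x$ and $y$ be marked external tokens in the piece, with gates $\alpha$ and
$\alpha'$, respectively. We claim that the position of $x$ is not after that of $y$.
Otherwise their trails cross a common edge of the spine. These trails are distinct,
since a trail with both ends in the piece is not external. If the edge points toward
$\alpha'$, then $y$ is a source and $x$ is a sink, and if it points toward $\alpha$,
the reverse holds. In both cases, exchanging the continuations at this edge joins
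$x$ and $y$ within the large piece. This increases the $(j+1)$-count and does not
decrease the $j$-count, a contradiction.

Hence there is a spine block $w$ such that the marked external tokens with gate
$\alpha$ have positions at or before $w$, and those with gate $\alpha'$ have
positions at or after $w$. A small piece that contains tokens of both types either
contains $w$, or lies in one of the at most $d$ branches that hang off the spine
at $w$.

The trails of all external tokens in such a branch cross the one-way edge that joins
it to $w$. We may therefore permute their portions inside the branch. This permutes
the gates of these tokens and changes the gate of no other token. List the marked
external tokens of the branch piece by piece, and permute so that those with gate
$\alpha$ come first. At most one small piece in the branch now uses both gates.

Do this in each of the at most $dz$ large pieces with two gates, and give up the at
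most $(d+1)dz\le2d^2z$ small pieces that still use both. In every other small piece,
the marked external tokens have a common gate. As that gate is one-way, they are all
sources or all sinks.

\emph{Step 3: few pairs of gates.} Cut each external trail just after every gate
that it crosses. This gives an initial segment, some middle segments and a final
segment. A middle segment leads from one gate to one of at most $d$ others. The
segments thus form an integral flow in an acyclic digraph whose nodes are the gates,
a super-source and a super-sink. This digraph has at most $d^2z+2dz\le3d^2z$ arcs.
By the usual path decomposition, the flow is an integer combination of at most
$3d^2z$ paths. Reassemble the segments accordingly. Every token keeps its gate, and
the external trails now form at most $3d^2z$ \emph{classes}, each with a common first
gate and a common last gate.

\emph{Step 4: forming the groups.} Initial segments with the same gate are
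interchangeable, and so are final segments. For each gate, list the sources that
have this gate, with the marked ones first and with the marked ones of each small
piece consecutive. Deal out consecutive intervals of the list to the classes that
begin at the gate. Do the same for the sinks. Give up the at most $6d^2z$ small
pieces whose marked tokens are divided between intervals.

In each class, join the $t$th source to the $t$th sink, and cut the sequence of
trails into \emph{runs} of $M$ trails, the last of which may be shorter. If a cut
falls between two marked sources, then the run before it has $M$ marked sources, and
likewise for sinks. So the cuts divide at most $dN/M$ small pieces, and we give
these up.

Each run starts a group. For each small piece that remains, collect the at most $dK$
trails that stay inside it and have a marked end. Add them to the group of the run
that contains the piece's marked external tokens, or make them a new group if there
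are no such tokens. Every other trail is a group by itself. Each group has at most
$M+2MdK$ trails, and the bundles that were not given up are unsplit. The number of
bundles given up is at most
\[
2\eta N+K\Big(8d^2z+\frac{dN}{M}\Big)\le4\eta N,
\]
since $z\le4N/K_{j+1}$.

\emph{Step 5: general weights.} We bucket the weights, as is done for weighted
hyperfiniteness of graphs in~\cite{RWZ,ET}. Ignore the bundles of weight zero. Let
$G=\lceil d/\eta\rceil$ and $T=\lceil1/\eta\rceil$, and put a bundle in bucket $t$ if
its weight lies in $[G^t,G^{t+1})$. Give up the buckets in the lightest residue
class modulo $T$, which loses at most an $\eta$ fraction of the weight. The buckets
between two consecutive discarded ones form a \emph{band}. Weights within a band
differ by a factor of at most $G^T$, and weights in different bands by a factor of
at least $G$.

Process the bands from heaviest to lightest. Let $C$ be the set of bundles in the
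current band that have not been given up, and let $\omega(C)$ be its weight. Apply
the unweighted case to $C$ in the current network, with accuracy $\eta/G^T$. This
splits bundles of total weight at most $\eta\,\omega(C)$. Keep the at most $d|C|$
trails that have an end in a bundle of $C$, with their grouping, and delete their
arcs and tokens from the network. What remains still has a routing. Give up the
bundles of later bands that lost a token. There are at most $d|C|$ of them, so their
weight is at most $(d/G)\,\omega(C)\le\eta\,\omega(C)$.

At the end, route the remaining tokens and make each of these trails a group. At
most a $3\eta$ fraction of the weight is split or given up, and rescaling $\eta$
completes the proof.
\end{proof}

\section{Construction of the Test Swaps}
\label{sec:swaps}

In this section we prove Lemma~\ref{lem:swaps}. Put
\[
\gamma=\eps/46,\qquad \Lambda=\sum_i c(s_i,o_i).
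\]
We first rematch the tokens so that every sink has a short matching edge nearby. We
then route the matching through a random hierarchy and apply Lemma~\ref{lem:flow}.
These constructions are used only in the analysis.

\subsection{Rematching the Tokens}

The next lemma shortcuts chains of drivers, in the spirit of the shifts along paths
in~\cite{AFS}.

\begin{lemma}
\label{lem:guard}
There are a perfect matching $E$ between sources and sinks, with edges
$e=(s_e,o_e)$, and a partition of $[m]$ into possibly empty sets $I_e$, such that
\begin{equation}
\label{eq:guard}
\sum_{e\in E}\Big\|o_e-s_e-\sum_{i\in I_e}(o_i-s_i)\Big\|\le2\gamma\Lambda .
\end{equation}
Moreover, every sink $o$ has a \emph{guard}, that is, an edge of $E$ with both ends
within distance $3c(o,S)/\gamma$ of $o$.
\end{lemma}

\begin{proof}
Let $L_i=c(s_i,o_i)$ and $r_i=c(o_i,S)$, and let $s_{l(i)}$ be a source nearest to
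$o_i$. Process the sinks in nondecreasing order of $r_i$. The sink $o_i$
\emph{captures} $s_{l(i)}$ if that source is not yet captured and
$\min\{L_i,L_{l(i)}\}>r_i/\gamma$.

Draw an arc from each $s_i$ to $o_i$, and from each capturing sink to the source it
captures. The result is a disjoint union of paths and cycles. For each path, put the
pair formed by its two ends in $E$, and give this edge the drivers on the path. Also
put the pair of each capture in $E$. Give the drivers on a cycle to one of its
capture edges. By telescoping, the left side of~\eqref{eq:guard} is at most twice the
total length of the captures. A capture by $o_i$ has length $r_i<\gamma L_i$, which
proves~\eqref{eq:guard}.

Now fix $i$. If $s_{l(i)}$ is captured by $o_i$ or by an earlier sink, then that
capture has length at most $r_i$ and is a guard of $o_i$. Otherwise
$L_t\le r_i/\gamma$ for some $t\in\{i,l(i)\}$, and both $s_t$ and $o_t$ are within
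$r_i+r_i/\gamma$ of $o_i$. If neither takes part in a capture, then $(s_t,o_t)\in E$
is a guard. If one does, then that capture has length less than
$\gamma L_t\le r_i$, and it is a guard.
\end{proof}

Write $c(e)=c(s_e,o_e)$. By~\eqref{eq:guard} and the triangle inequality,
\begin{equation}
\label{eq:len}
\sum_{e\in E}c(e)\le3\Lambda .
\end{equation}

\subsection{A Random Hierarchy}

We use a variant of the split tree of~\cite{Tal}, with widely spaced and randomly
shifted scales as in~\cite{FRS}. Let $C=16\cdot4^\delta$ and
$H=\lceil2C/\gamma^3\rceil$. Choose $\theta$ uniformly from $\{0,\dots,H-1\}$ and put
$\Delta_k=2^{\theta+kH}$. The level $k$ ranges over an interval of integers. At the
top level, $\Delta_k$ is at least the diameter of $V$. At the bottom level, it is at
most $\gamma$ times the least positive distance.

At the top level use the partition $\{V\}$. At each lower level $k$, fix an ordered
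maximal set of vertices with pairwise distances greater than $\Delta_k/4$, and call
them centers. Draw a radius $r$ uniformly from $[\Delta_k/4,\Delta_k/2]$, and assign
each vertex to the first center within distance $r$. The \emph{cells} of level $k$
are the classes of the common refinement of the partitions at levels $k$ and above.
Cells at different levels are regarded as distinct. They form a tree, level-$k$
cells have diameter at most $\Delta_k$, and bottom cells are singletons.

A ball of radius $\Delta_k/8$ contains at most one level-$k$ center. The centers
used by the children of a level-$(k+1)$ cell lie in a ball of radius
$2\Delta_{k+1}$. So every cell has at most $d-1$ children, where
$d=\lceil2^{\delta(H+4)}\rceil+1$.

If the partition drawn at level $k$ separates $x$ from $y$, then some center is
within $r$ of exactly one of them. At most $2\cdot4^\delta$ centers are within
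$\Delta_k/2$ of $x$ or $y$, and for each of them this happens with probability at
most $4c(x,y)/\Delta_k$. Summing over the levels from $k$ upward shows that, given
$\theta$, the vertices $x$ and $y$ lie in different level-$k$ cells with probability
at most $C\,c(x,y)/\Delta_k$.

For a pair $(x,y)$ at distance $L>0$, its \emph{level} is the $k$ with
$\Delta_k\le\gamma L<\Delta_{k+1}$. The pair is \emph{aligned} if $x$ and $y$ lie in
the same cell $W$ of level $k+1$. In this case they lie in two distinct children
$A\ni x$ and $A'\ni y$ of $W$. A pair at distance zero is also called aligned, with
$A=A'=W$ its bottom cell. In both cases
\begin{equation}
\label{eq:diam}
\operatorname{diam}A,\ \operatorname{diam}A'\le\gamma L,\qquad
\operatorname{diam}W\le2^H\gamma L .
\end{equation}
As $\theta$ varies, $\Delta_{k+1}$ runs through the $H$ smallest powers of two that
exceed $\gamma L$. Therefore every fixed pair satisfies
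\begin{equation}
\label{eq:align}
\Pr[\text{the pair is not aligned}]\le\frac{2C}{\gamma H}\le\gamma^2 .
\end{equation}

An edge of $E$ and its two tokens are \emph{good} if the edge is an aligned pair.
For $u\in V$, let $s(u)$ and $o(u)$ be a nearest source and a nearest sink, chosen
independently of the hierarchy, and put
\[
\ell_u=c(u,S),\quad \ell^*_u=c(u,O),\quad t_u=\ell_u+\ell^*_u .
\]
Let $\Gamma=\sum_u p_a(u)t_u=D(S)+D(O)$. Call $u$ \emph{lucky} if $s(u)$ and $o(u)$
are good and form an aligned pair. By~\eqref{eq:align}, this fails with probability
at most $3\gamma^2$. We fix a hierarchy for which
\begin{equation}
\label{eq:unlucky}
\sum_{u\text{ not lucky}}p_a(u)\,t_u\le3\gamma^2\Gamma .
\end{equation}

\subsection{From Trails to Swaps}

Each edge of $E$ that is not good is a swap by itself. For the good edges, if there
are any, we build a network. Every cell $A$ has two nodes $A^-$ and $A^+$, both
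located at the same vertex of $A$. A good token is placed at the node $A^-$ of its
bottom cell $A$.

Let $e$ be a good edge of positive length and level $k$. Let $A_0,\dots,A_t$ be the
cells that contain $s_e$, from the bottom level to level $k$, and let
$A'_0,\dots,A'_t$ be those that contain $o_e$. Add new arcs along the route
\[
A_0^-,A_0^+,\dots,A_t^-,A_t^+,\ A_t'^{+},A_t'^{-},\dots,A_0'^{+},A_0'^{-}.
\]
The arc from $A_t^+$ to $A_t'^{+}$, which joins two siblings, is the \emph{jump} of
$e$. Edges of length zero need no arcs. Then, for each cell $A$, cancel opposite
arcs between $A^-$ and $A^+$ in pairs. At every node, the out-degree minus the
in-degree still equals the number of sources minus the number of sinks. So a routing
exists, and the arcs that a routing does not use form a circulation.

Let $N_A$ consist of $A^-$ and the nodes of all proper descendants of $A$. The only
arcs that enter or leave $N_A$ are those between $A^-$ and $A^+$, and they all have
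the same direction.

Call a cell \emph{mixed} if it contains a good source and a good sink. The ancestors
of a mixed cell are mixed. The block of a mixed cell $W$ is $N_W$ minus the sets
$N_A$ of its mixed children $A$. After we discard the isolated upper node of the top
cell, this is a block network of degree $d$. The bundle $R_W$ consists of one good
token from each child of $W$ that is not mixed and contains a good token.

The weights of the bundles start at zero. For each $u\in V$, fix a guard $e(u)$ of
$o(u)$. If $e(u)$ is good, add $p_a(u)t_u$ to the weight of $R_W$, where $W$ is the
cell in~\eqref{eq:diam} for the pair $e(u)$. If $u$ is lucky, do the same for the
pair $(s(u),o(u))$. These cells $W$ are mixed, and the total weight is at most
$2\Gamma$.

Apply Lemma~\ref{lem:flow} with $\eta=\gamma^22^{-H}$, and let the tokens of each
group form a swap. The resulting bound $\rho$ depends only on $\delta$ and $\eps$.
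Call $u$ \emph{spoiled} if a bundle to which it added weight is split. Then
\begin{equation}
\label{eq:spoiled}
\sum_{u\text{ spoiled}}p_a(u)\,t_u\le2\gamma^22^{-H}\Gamma .
\end{equation}

\begin{lemma}
\label{lem:occ}
The following hold for every swap $g$.
\begin{enumerate}
\item[(a)] $S_g$ meets every mixed cell.
\item[(b)] Let a good source and a good sink form an aligned pair, with cells
$A,A',W$. If $R_W$ is not split, then $S_g$ meets $A$ or $A'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the cell $A$ contain $a\ge1$ good sources and $b\ge1$ good sinks. A swap
formed by an edge that is not good removes no good source. For any other swap $g$,
the difference $|X_g\cap A|-|Y_g\cap A|$ is at most the number of arcs that leave
$N_A$, which is $\max\{a-b,0\}$. Hence $S_g$ has at least $\min\{a,b\}\ge1$ elements
in $A$.

(b) Suppose that $S_g$ meets neither cell. By (a), neither is mixed. So $R_W$
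contains a source in $A$ and a sink in $A'$. The source is in $X_g$, because $S_g$
misses $A$. Since $R_W$ is not split, the sink is in $Y_g$, a contradiction.
\end{proof}

\subsection{Bounding the Relocation Error}

We now prove~\eqref{eq:move}. Give each group the arcs of its trails. Give the unused
circulation, and the edges of $E$ of length zero, to one arbitrary group. For a group
$g$, let $E_g$ consist of the edges whose jumps it received and the edges of length
zero it received. For a swap formed by an edge that is not good, let $E_g$ consist
of that edge. The sets $E_g$ partition $E$. Put $I_g=\bigcup_{e\in E_g}I_e$.

Associate with each arc the vector ``location of its head minus location of its
tail.'' For a group $g$, the vectors of its arcs sum to $Y_g-X_g$. Consider a good
edge $e$ of positive length and level $k$. The vector of its jump differs from
$o_e-s_e$ by at most $2\Delta_k$ in norm. The other arcs created for $e$ have total
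length at most $2\sum_{k'\le k}\Delta_{k'}\le4\Delta_k$. Since
$\Delta_k\le\gamma c(e)$, inequality~\eqref{eq:len} gives
\[
\sum_g\Big\|Y_g-X_g-\sum_{e\in E_g}(o_e-s_e)\Big\|\le18\gamma\Lambda .
\]
Together with~\eqref{eq:guard}, this bounds the left side of~\eqref{eq:move} by
$20\gamma\Lambda\le\eps\Lambda$.

\subsection{Bounding the Wait Time}

It remains to prove~\eqref{eq:wait}. Fix $u\in V$ and put
\[
F_u=\sum_g\big(c(u,S_g)-\ell_u\big).
\]
Let $g_0$ be the swap that removes $s(u)$. No other swap contributes a positive term
to $F_u$. Note that $c(o(u),S)\le c(o(u),s(u))\le t_u$. So the guard $e(u)$ has both
ends within $3t_u/\gamma$ of $o(u)$, and its length is at most $6t_u/\gamma$. There
are three cases.

\emph{Case 1: $u$ is lucky and not spoiled.} Let $A\ni s(u)$ and $A'\ni o(u)$ be the
cells of this pair. They have diameter at most $\gamma t_u$. If $S_{g_0}$ meets $A'$,
then the term of $g_0$ is at most $\ell^*_u+\gamma t_u-\ell_u$. Otherwise $S_{g_0}$
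meets $A$ by Lemma~\ref{lem:occ}(b), and the term of $g_0$ is at most $\gamma t_u$.
In that case $o(u)$ belongs to another swap, whose term is at most
$\ell^*_u-\ell_u$. Either way,
\[
F_u\le\ell^*_u-\ell_u+\gamma t_u .
\]

\emph{Case 2: $u$ is neither lucky nor spoiled.} If $e(u)$ is not good, then it is a
swap by itself, so $S_{g_0}$ contains one of its ends. If it is good, then
Lemma~\ref{lem:occ}(b) and~\eqref{eq:diam} give an element of $S_{g_0}$ within $6t_u$
of one of its ends. Hence
\[
F_u\le\ell^*_u-\ell_u+9t_u/\gamma .
\]

\emph{Case 3: $u$ is spoiled.} We argue as in Case~2, but if $e(u)$ is good we apply
Lemma~\ref{lem:occ}(a) to its cell $W$, which has diameter at most $6\cdot2^Ht_u$.
Hence
\[
F_u\le\ell^*_u-\ell_u+9\cdot2^Ht_u/\gamma .
\]

Multiply by $p_a(u)$ and sum over $u$. By~\eqref{eq:unlucky} and~\eqref{eq:spoiled},
\[
\sum_g\big(D(S_g)-D(S)\big)\le D(O)-D(S)+(1+27+18)\gamma\Gamma .
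\]
Since $46\gamma=\eps$, this is~\eqref{eq:wait}. The proof of Lemma~\ref{lem:swaps},
and with it that of Theorem~\ref{thm:main}, is complete. \hfill$\square$

\section{Conclusion}

This paper studied the pay-to-control problem in metrics of fixed doubling
dimension. Local search was shown to be an approximation scheme when the profit
functions are $(1-\tau)\sigma$-Lipschitz for a fixed $\tau>0$, a class that includes
MFL. At $\tau=0$ the problem is APX-hard. For $\mu$-regular drivers with fixed $\mu$,
the only further loss is an $\eps$ fraction of the optimal solution's driving cost.
The swap size in our proof is a very large constant, so the result concerns
approximability and not practical running time. It remains to reduce this constant,
and to treat planar road networks of unbounded doubling dimension.

\end{document}
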